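\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Open question}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ks}{\overline{\K}}
\newcommand{\HK}{\mathbb{H}(\K)}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{^{\intercal}}
\newcommand{\mm}[1]{\langle #1\rangle}

\title{Some optimal reductions to matrix multiplication:\\ adjoints, field extensions and quaternions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the number of calls to an $n\times n$ matrix product made by algebraic algorithms that may also use arbitrary linear operations and $o(n^\omega)$ further multiplications, where $\omega$ is the exponent of matrix multiplication. Multiplying $n\times n$ matrices over a separable extension of degree~$d$ requires $2d-1$ calls over the base field, so the 3M method is optimal. In characteristic other than two, multiplying an $n\times mn$ matrix by its transpose ($m$ fixed) requires $\lceil m/2\rceil$ calls if the field has a skew-unitary matrix and $m$ calls otherwise, and these counts are attained.

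We then answer two questions of Dumas, Pernet and Sedoglavic, again in characteristic other than two. Four products, instead of six, multiply a quaternion matrix by its adjoint; over the reals this is optimal in the above sense. For the transpose, the least number of products in a block formula with scalar coefficients is five if $-1$ is a sum of two squares and six otherwise, where seven were used before.
\end{abstract}

\tableofcontents

\section{Introduction}
Ever since Strassen's algorithm~\cite{Str69}, fast linear algebra has been built from reductions: a problem is solved by a few matrix products, and the remaining work is of lower order. Thus the 3M method multiplies complex matrices with three real products. Dumas, Pernet and Sedoglavic~\cite{DPS} gave several reductions for the product of a matrix by its adjoint. They use two real products over the complex numbers and six over the quaternions (seven for the plain transpose). They also give a recursion with five half-size products, which needs a \emph{skew-unitary} matrix; for the transposition, this is a square matrix $J$ with $JJ\T=-I$. They ask whether six and seven can be lowered, and they single out as a harder matter the algorithms that do not come from a bilinear formula.

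The classical minimality results concern \emph{block formulas}, in which blocks are combined with scalar coefficients and nothing else is multiplied. Seven products are then needed for $2\times2$ matrices~\cite{Win71}, $2d-1$ for an extension of degree~$d$~\cite{FZ}, and eight for the real quaternions~\cite{HL}. The bounds for the adjoint in~\cite{DPS,Ros,YJ} and the optimality statement for 3M in~\cite[Proposition~2]{Cad} are also of this kind. Such bounds need not hold for reductions. Modulo a prime $p\equiv3\bmod4$, the form $x^2+y^2$ is irreducible, so a block formula for $A_1A_1\T+A_2A_2\T$ needs two products. Yet one product is enough if the matrix $J$ may be used as a coefficient, see Equation~\eqref{eq:hyp}. Moreover, a reduction may spend $O(n^2)$ or more scalar multiplications on the side, and this swamps the arguments that count dimensions.

We consider here reductions in which all of this is allowed. Throughout, $\omega\in[2,3]$ is the exponent of matrix multiplication over the base field~$\K$, that is, the \emph{infimum} of the feasible exponents. We say that a problem \emph{requires $r$ calls} if every algebraic algorithm with fewer than $r$ products of $n\times n$ matrices over $\K$ performs $\Omega(n^\omega)$ other multiplications. Our results are the following.
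\begin{enumerate}
\item The product of $n\times n$ matrices over a separable extension of degree~$d$ requires $2d-1$ calls. This follows from a bound for simple algebras (Theorem~\ref{thm:alg}), which also shows that the product of $2n\times2n$ matrices requires six calls.
\item If $\K$ is formally real, the product of a $kn\times mn$ matrix by its transpose requires $km$ calls (Theorem~\ref{thm:gram}). For $k=1$, $m\ge2$ and characteristic other than two, a skew-unitary matrix is both necessary and sufficient to save a call (Corollary~\ref{cor:dich}).
\item In characteristic other than two, we settle both open questions of~\cite{DPS} on quaternions, with matching lower bounds in the models shown in Table~\ref{tab}.
\end{enumerate}

\begin{table}[htbp]\centering\small
\begin{tabular}{llcl}
\toprule
Problem & Hypothesis on $\K$ & Products & Minimal among\\
\midrule
$AB$, separable of degree $d$ & $|\K|\ge2d-2$ & $2d-1$ & reductions\\
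$\sum_{j=1}^m A_jA_j\T$ & formally real & $m$ & reductions\\
 & otherwise & $\lceil m/2\rceil$ & reductions\\
$MM^H$, complex & $\K=\mathbb R$ & 2 & reductions\\
\midrule
$MM^H$, quaternions & formally real & 4 (was 6) & reductions\\
 & otherwise & 4 (was 6) & block formulas\\
$MM\T$, quaternions & $-1$ a sum of two squares & 5 (was 7) & block formulas\\
 & otherwise & 6 (was 7) & block formulas\\
\bottomrule
\end{tabular}
\caption{Numbers of $n\times n$ products over $\K$. After the first row the characteristic is not two. In the upper part our contribution is the lower bound.}\label{tab}
\end{table}

These statements are unconditional, but their strength depends on~$\omega$. For instance, an algebraic algorithm for complex matrices with two real products and $O(n^2)$ other operations would prove $\omega=2$. The equality $\omega=9/4$ has recently been announced~\cite{OAlow}; our proofs do not use it. There is no conflict with Caday's two-product method~\cite{Cad}, which works modulo integers for which $-1$ is a square.

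To make the side computation negligible, we measure tensors with a point of Strassen's asymptotic spectrum~\cite{Str88} instead of a dimension. The main tool that we borrow is the separation argument behind the upper bound $\omega\le9/4$~\cite{OAup} (see also~\cite{ABZ,Li}), which serves here to prove lower bounds.

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:measure} sets up the measure. Section~\ref{sec:gram} treats the product by the adjoint, Section~\ref{sec:alg} field extensions and Section~\ref{sec:quat} quaternions.

\section{Preliminaries}\label{sec:prelim}
A field is \emph{formally real} if $-1$ is not a sum of squares in it. We write $\Ks$ for a separable closure of~$\K$. It is infinite and has the same exponent~$\omega$~\cite[Chapter~15]{BCS}.

\begin{definition}
An \emph{$(r,s)$-reduction} of order $n$ is a straight-line program over $\K$ with any number of constants and $\K$-linear combinations, at most $r$ calls that multiply two $n\times n$ matrices of previously computed values, and at most $s$ other multiplications.
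\end{definition}

Transpositions and products by constant matrices are thus free. Calls may be nested and may mix the operands. A smaller product counts as one call. The usual homogenization~\cite{Str73} gives a normal form.

\begin{lemma}\label{lem:normal}
If an $(r,s)$-reduction computes a family of quadratic forms, then there are $n\times n$ matrices $X_i,Y_i$ of linear forms, $1\le i\le r$, such that the family lies in the span of the entries of the $X_iY_i$ and of $s$ products of two linear forms.
\end{lemma}
\begin{proof}
With superscripts for homogeneous parts,
$(XY)^{(2)}=X^{(1)}Y^{(1)}+X^{(0)}Y^{(2)}+X^{(2)}Y^{(0)}$.
The last two terms are linear in quadratic parts computed earlier. The same holds for scalar products, and we conclude by induction.
\end{proof}

Over an infinite field, some of the $s$ operations may also be divisions: one expands around a point where the program is defined, as in~\cite{Str73}.

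We view tensors as trilinear forms. We write $\mm{a,b,c}$ for the matrix multiplication tensor and $\mm{s}$ for $s$ independent scalar products. A \emph{restriction} is a linear substitution in each of the three groups of variables. The only \emph{degenerations} we need assign integer weights to the variables, so that every term has nonnegative weight, and keep the terms of weight zero.

\begin{definition}
A \emph{pencil} $P$ on $S\times T$ is a linear map $C\mapsto P(C)$ from a parameter space $\cC$ to the bilinear forms on $S\times T$. Its \emph{dimension} is the rank of this linear map. Its restriction to a pair of subspaces $S'\times T'$ is a \emph{minor}, of \emph{size} $(\dim S',\dim T')$. The pair $(S',T')$ is \emph{null} if this minor is zero.
\end{definition}

A pencil is also a tensor, with $C$ as first group of variables.

\section{Measuring pencils with the asymptotic spectrum}\label{sec:measure}
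In this section scalars are extended to~$\Ks$. We use the following case of Strassen's duality theorem.

\begin{theorem}[\cite{Str88}]
There is a nonnegative function $\psi$ on tensors that is additive under~$\oplus$, multiplicative under~$\otimes$, nonincreasing under restriction and degeneration, and satisfies $\psi(\mm1)=1$ and $\psi(\mm{2,2,2})=2^\omega$.
\end{theorem}

Comparing powers of $a$ with powers of $2$ gives $\psi(\mm{a,a,a})=a^\omega$. Permuting the three groups of variables yields six such functions. Let $\Psi$ be their geometric mean, and put $\tau=\omega/3\ge2/3$. Then $\Psi$ is symmetric, multiplicative, monotone and at most the tensor rank. A geometric mean is concave and homogeneous, so $\Psi$ is superadditive under $\oplus$, and additive on copies of one tensor. By symmetry, $\Psi(\mm{a,b,c})=(abc)^\tau$. Finally, for $a\le N$, each of the six functions is at least $a^\omega$ on $\mm{a,a,N}$, whence
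\begin{equation}\label{eq:upper}
\Psi\bigl(\mm{a,a,N}\oplus\mm{a,a,N}\oplus\mm{2s}\bigr)\le2(a^2N)^\tau\,(1+s/a^\omega).
\end{equation}

The next lemma is the separation argument of~\cite{OAup}. We include a proof of the form that we need. By symmetry, the shared variables may be any of the three groups.

\begin{lemma}\label{lem:shared}
Let $P=\sum_{i=1}^MP_i(c,x_i,y_i)$, where the groups of variables $x_i,y_i$ are pairwise disjoint. If $\Psi(P_i)\ge h$ for all $i$, then $\Psi(P)\ge M^\tau h$.
\end{lemma}
\begin{proof}
Take new groups of variables $c_g,x_{iu},y_{iv}$ with $1\le g,u,v\le M$ and substitute
\[
c=\sum_g z^{2g}c_g,\qquad x_i=\sum_u z^{u-2i}x_{iu},\qquad y_i=\sum_v z^{-v}y_{iv}.
\]
We obtain a Laurent polynomial in $z$ with exponents strictly between $-3M$ and~$3M$. By interpolation, its constant coefficient is a restriction of $6M$ copies of~$P$. It is the sum of the $P_i(c_g,x_{iu},y_{iv})$ with $u-v=2(i-g)$. Give $c_g$, $x_{iu}$ and $y_{iv}$ the weights $g^2$, $iu-i^2$ and $-iv$. Each term then has weight $(g-i)^2$, so this tensor degenerates to
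\[
\sum_{i,u}P_i(c_i,x_{iu},y_{iu})=\bigoplus_iP_i\otimes\mm{1,1,M}.
\]
Hence $\Psi(P)\ge M^\tau h/6$. Apply this to $P^{\otimes e}$, which has $M^e$ summands of measure at least $h^e$, take $e$-th roots and let $e\to\infty$.
\end{proof}

We also need a compression lemma, in the spirit of~\cite[Section~6]{Str88}.

\begin{lemma}\label{lem:compress}
\begin{enumerate}
\item[(a)] A pencil $P$ of dimension $\Delta$ satisfies $\Psi(P)\ge\Delta^\tau$.
\item[(b)] A linear map of rank at least $2aN$, defined on $\Ks^N\otimes\Ks^N$, is injective on $S'\otimes T'$ for generic subspaces $S',T'$ of dimension~$a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be a pencil on $S\times T$ of dimension $\Delta\ge1$, and put $\cC^{0}=\cC$. As long as $P$ is nonzero on $\cC^{i-1}$, choose $x_i\in S$ maximizing the rank $\ell_i$ of $C\mapsto P(C)(x_i,\cdot)$ on $\cC^{i-1}$, and let $\cC^i$ be the kernel of this map. The $x_i$ are independent, $\ell_1\ge\ell_2\ge\cdots$, and $\sum\ell_i=\Delta$.

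Fix $h$ and a generic subspace $T'\subset T$ of dimension $b\le\ell_h$. For each $i\le h$, the map $C\mapsto P(C)(x_i,\cdot)$ sends $\cC^{i-1}$ onto the dual of $T'$. By triangularity, the minor on $\operatorname{span}(x_1,\dots,x_h)\times T'$ takes every bilinear form as a value.

It follows that $\Psi(P)\ge(h\ell_h)^\tau$ for all $h$. There are at most $\Delta$ indices, so $h\ell_h\ge\Delta/(1+\ln\Delta)$ for one of them. Passing to tensor powers removes the logarithm and proves~(a).

For (b), view the coordinates of the map as a pencil on $\Ks^N\times\Ks^N$ of dimension at least $2aN$. Then $\ell_a\ge a$, since otherwise $\sum\ell_i\le2(a-1)N$. So the coordinates span the dual of $S'\otimes T'$ for one pair of subspaces of dimension~$a$, and this is an open condition.
\end{proof}

Consider now a \emph{chain} of null pairs $(U_j,V_j)$ of a pencil $P$, meaning that $U_0\subset U_1\subset\cdots$ and $V_0\supset V_1\supset\cdots$. Then $P$ induces a pencil on each $(U_j/U_{j-1})\times(V_{j-1}/V_j)$. We call these pencils the \emph{pieces} of the chain.

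\begin{proposition}\label{prop:chain}
If $M$ pieces of a chain have dimension at least $\Delta$, then $\Psi(P)\ge(M\Delta)^\tau$.
\end{proposition}
\begin{proof}
Write $U_j=U_{j-1}\oplus U^j$ and $V_{j-1}=V_j\oplus V^j$, and restrict $P$ to $\bigoplus U^j\times\bigoplus V^j$. It vanishes on $U^i\times V^j$ for $j>i$. The weights $i$ on $U^i$ and $-j$ on $V^j$ degenerate it to the sum of its pieces, which share only the parameter. Lemmas~\ref{lem:shared} and~\ref{lem:compress}(a) conclude.
\end{proof}

\section{Minimality for the product of a matrix by its adjoint}\label{sec:gram}
Let $w$ be the largest dimension of a subspace of $\K^q$ on which the dot product vanishes identically. We always have $w\le q/2$, and $w=0$ if $\K$ is formally real.

\begin{theorem}\label{thm:gram}
For all $\lambda,\delta>0$ there is $c>0$ such that the following holds for every field and all large enough~$n$. Let $p,q\le\lambda n$. If an $(r,s)$-reduction of order $n$ computes $AA\T$ for $A\in\K^{p\times q}$ and
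\[
rn^2\le p(q-w)-\delta n^2,
\]
then $s\ge cn^\omega$.
\end{theorem}
\begin{proof}
Let $W$ be the common kernel of the $X_i$ of Lemma~\ref{lem:normal}. Then $\dim W\ge pw+\delta n^2$, and on $W$ the $s$ scalar products alone compute $AA\T$. We show that this restricted problem is hard.

Write $A_i$ for the $i$-th row of $A$. Let $W_i\subset W$ consist of the matrices whose first $i$ rows vanish, and let $R_i=\{A_i:A\in W_{i-1}\}$. Then $\sum_i(\dim R_i-w)\ge\delta n^2$. Put $\sigma=\delta/(2\lambda)$ and call $i$ \emph{good} if $\dim R_i-w\ge\sigma n$. The other indices contribute at most $\delta n^2/2$ to the sum, and each index contributes at most $\lambda n$. So there are at least $\sigma n$ good indices.

Let $\rho_{ij}\le\lambda n$ be the rank of the dot product on $R_i\times R_j$. The radical of $R_i$ has dimension at most $w$, so $\rho_{ii}\ge\sigma n$ for good~$i$. Take any $t=\lceil2\lambda/\sigma\rceil$ good indices, and form the matrix of all dot products between bases of their spaces~$R_i$. It has rank at most $q\le\lambda n$, while its block diagonal part has rank at least $2\lambda n$. Hence
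\begin{equation}\label{eq:offdiag}
\sum_{i\ne j}\rho_{ij}\ge\lambda n,
\end{equation}
the sum being over these $t$ indices.

Now form $t$ consecutive groups of $\lfloor\sigma n/t\rfloor$ good indices, and average~\eqref{eq:offdiag} over the choices of one index in each group. We find two groups $I$ and $I'$, with $I'$ preceding~$I$, such that the mean of $\rho_{ij}$ on $I\times I'$ is at least $\lambda n/t^2$. At least a fraction $1/(2t^2)$ of these pairs then have $\rho_{ij}\ge\lambda n/(2t^2)$. So, for some $c_1>0$ depending only on $\lambda$ and $\delta$, at least $c_1n$ indices $i\in I$ have each at least $c_1n$ partners $j\in I'$ with $\rho_{ij}\ge c_1n$.

Write $W_{i-1}=W_i\oplus W^i$. The polar form of the entry $(i,j)$ of $AA\T$ is $A_i\cdot A'_j+A_j\cdot A'_i$. For $A\in\bigoplus_{i\in I}W^i$ and $j\in I'$ we have $A_j=0$. Thus the tensor
\[
\sum_{i\in I,\ j\in I'}c_{ij}\,A_i\cdot A'_j,\qquad A\in\bigoplus_{i\in I}W^i,\quad A'\in\bigoplus_{j\in I'}W^j,
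\]
has rank at most $2s$. Give $c_{ij}$ the weight $i+j$ and $W^h$ the weight $-h$. The rows of index less than $h$ vanish on $W^h$, so we obtain a degeneration to
\[
\sum_{i\in I}\ \sum_{j\in I'}c_{ij}\;x_i\cdot y_j,\qquad x_i\in R_i,\quad y_j\in R_j.
\]
The term $(i,j)$ has measure $\rho_{ij}^\tau$. The terms of an inner sum share only $x_i$, and the inner sums share only the $y_j$. Two applications of Lemma~\ref{lem:shared} give $2s\ge(c_1n)^{3\tau}=(c_1n)^\omega$.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $\operatorname{char}\K\ne2$ and fix $m$. Computing $\sum_{j=1}^mA_jA_j\T$ for $n\times n$ matrices $A_j$ requires $\lceil m/2\rceil$ calls if $\K$ has a skew-unitary matrix, and $m$ calls otherwise. Both counts are attained with $O(n^2)$ other operations.
\end{corollary}
\begin{proof}
If $JJ\T=-I$, then $-1$ is a sum of squares. Conversely, if $-1$ is a sum of $2^e$ squares, there is such a $J$ of order $2^e$~\cite{Pfi}. So the fields without a skew-unitary matrix are the formally real ones. The lower bounds follow from Theorem~\ref{thm:gram} with $p=n$, $q=mn$ and $\delta=1/2$.

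The count $m$ is that of the definition. For the other one, pair the terms and use
\begin{equation}\label{eq:hyp}
A_1A_1\T+A_2A_2\T=\tfrac12(P+P\T),\qquad P=(A_1+A_2J)(A_1-A_2J)\T,
\end{equation}
an identity whose scalar case appears in~\cite[Section~6]{Cad}. Here $J$ is block diagonal with blocks of constant order. The $O(1)$ columns left over are handled directly.
\end{proof}

\begin{corollary}\label{cor:herm}
Over a formally real field, computing $MM^H$ for an $n\times n$ matrix $M$ requires two calls if $M$ has entries in $\K(\sqrt{-1})$, and four calls if it has quaternion entries. In particular, the 2M method of~\cite{DPS} for the complex conjugate transpose has the least number of calls.
\end{corollary}
\begin{proof}
The real part of $MM^H$ is the sum of Corollary~\ref{cor:dich}, with $m=2$ or $m=4$.
\end{proof}

\section{The case of field extensions and simple algebras}\label{sec:alg}
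Let $\cA$ be a simple $\K$-algebra whose centre is separable of degree~$f$. Its dimension is $d=fk^2$ for an integer $k$, and $\cA\otimes\Ks$ is a product of $f$ algebras of $k\times k$ matrices, which the Galois group permutes transitively.

\begin{theorem}\label{thm:alg}
There is $c>0$, depending only on $d$, such that the following holds for all large enough~$n$. If an $(r,s)$-reduction of order $n$ multiplies two $n\times n$ matrices over $\cA$ and $r<2d-\sqrt2\,k$, then $s\ge cn^\omega$.
\end{theorem}

\begin{corollary}
The product of $n\times n$ matrices over a separable extension of degree $d$ requires $2d-1$ calls. This is attained with $O(n^2)$ other operations if $|\K|\ge2d-2$. Over any field, the product of $2n\times2n$ matrices requires six calls.
\end{corollary}
\begin{proof}
Take $k=1$, respectively $k=2$ and $d=4$. The upper bound is evaluation and interpolation at $2d-1$ points of the projective line.
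\end{proof}

The proof of the theorem arranges the calls along a chain of null pairs. When there are few calls, many pieces of the chain must have large dimension. These pieces are defined over $\K$, so they all remain large on a small part of a \emph{single} factor of $\cA\otimes\Ks$. On that part, they are together harder than the product that they are supposed to compute.

\subsection{The pencils of a reduction}
Let $\cV$ be the space of inputs, of dimension $D=2dn^2$, and let $\cC$ be the dual of the space of outputs. Each $C\in\cC$ defines a quadratic form on $\cV$; let $B(C)$ be its polar form. Put $N=kn$. Over $\Ks$, the parameter is a tuple $(C_1,\dots,C_f)$ of $N\times N$ matrices. Splitting each product along its inner index shows that, in suitable bases of its two arguments,
\begin{equation}\label{eq:B}
B(C)\text{ is block diagonal, with $N$ blocks $C_g$ and $N$ blocks $C_g\T$ for each }g.
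\end{equation}

By Lemma~\ref{lem:normal}, a call contributes a form $\operatorname{Trace}(Z(C)X_iY_i)$ with $Z$ linear. This is a sum of $n$ terms, each pairing a row of $Y_i$ with a column of $X_i$ through $Z(C)$. Polarizing, we get $B=F+E$, where $E$ has tensor rank at most $2s$ and
\begin{equation}\label{eq:F}
F(C)(x,y)=\sum_{b=1}^{2rn}Z_b(C)(\alpha_bx,\beta_by).
\end{equation}
Here $\alpha_b,\beta_b\colon\cV\to\K^n$ are linear, and the $Z_b$ are pencils on $\K^n\times\K^n$, at most $2r$ of which are distinct. All these objects are defined over~$\K$.

We first show that $F$ has no large null pair unless $s$ is large.

\begin{lemma}\label{lem:null}
Let $\gamma>0$, and let $\cC_0\subset\cC$ have codimension at most $\gamma^2n^2/(32d^2)$. If $F$ restricted to $\cC_0$ has a null pair $(U,V)$ with $\dim U+\dim V>D+\gamma n^2$, then $s\ge c_2n^\omega$, where $c_2>0$ depends only on $\gamma$ and~$d$.
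\end{lemma}
\begin{proof}
On $\cC_0\times U\times V$ we have $B=E$. Extend scalars and number the $D/N\le2dn$ blocks of~\eqref{eq:B}. Intersect $U$ with the span of the first $j$ blocks, and $V$ with the span of the remaining ones. This gives a chain of null pairs of~$B$. Its $j$-th piece is a minor of the $j$-th block, of some size $(u_j,v_j)$, and $\sum_j(u_j+v_j-N)>\gamma n^2$.

The terms smaller than $\gamma n/(4d)$ contribute at most $\gamma n^2/2$, and no term exceeds~$N$. So at least $\gamma n/(2k)$ pieces satisfy $\min(u_j,v_j)\ge u_j+v_j-N\ge\gamma n/(4d)$. Such a piece has dimension $u_jv_j$ on $\cC$, hence at least $\gamma^2n^2/(32d^2)$ on~$\cC_0$. Since $\Psi(E)\le2s$, Proposition~\ref{prop:chain} concludes.
\end{proof}

The pencils $Z_b$ are arbitrary and may have large null pairs. We handle them with a coarse version of the Harder--Narasimhan filtration of a quiver representation.

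\begin{lemma}\label{lem:HN}
Let $Z$ be a pencil on $\K^n\times\K^n$, let $L\ge1$ and put $\lambda_l=l/L$. There is a chain of null pairs $(S_l,T_l)_{0\le l\le L}$ from $(0,\K^n)$ to $(\K^n,0)$ in which $(S_l,T_l)$ maximizes $\lambda_l\dim S+(1-\lambda_l)\dim T$ among all null pairs $(S,T)$. With $p_l=\dim S_l/S_{l-1}$ and $q_l=\dim T_{l-1}/T_l$, we have
\begin{equation}\label{eq:HN}
\lambda_lp_l\le\Bigl(\frac14+\frac1L\Bigr)(p_l+q_l),\qquad(1-\lambda_l)q_l\le\frac n2.
\end{equation}
\end{lemma}
\begin{proof}
The two end pairs are maximizers. For $0<l<L$, take any maximizer $(S,T)$ for $\lambda_l$, and put $x=\dim S_{l-1}/(S_{l-1}\cap S)$ and $y=\dim T/(T_{l-1}\cap T)$. The pair $(S_{l-1}\cap S,\,T_{l-1}+T)$ is null, so maximality at $l-1$ gives $(1-\lambda_{l-1})y\le\lambda_{l-1}x$. A fortiori $(1-\lambda_l)y\le\lambda_lx$. The null pair $(S_{l-1}+S,\,T_{l-1}\cap T)$ is therefore also a maximizer for $\lambda_l$, and we take it as $(S_l,T_l)$.

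Comparing two consecutive pairs for both weights gives $q_l\le\lambda_l(p_l+q_l)$ and $p_l\le(1-\lambda_{l-1})(p_l+q_l)$. Now use $\lambda_l(1-\lambda_l)\le1/4$ and $p_l+q_l\le2n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
Choose $\gamma=1/L$, with $L\ge2$ an integer, so small that
\begin{equation}\label{eq:gamma}
r+(6r+1)\gamma+\sqrt2\,k\,\frac{(1+\gamma)^{3/2}}{1-\gamma}<2d.
\end{equation}
Put $Q=2rL^4$ and define, for $j$ decreasing from $Q$ to $0$,
\[
\varepsilon_{Q+1}=\frac{\gamma^2}{32d^2},\qquad\varepsilon_j=\gamma\Bigl(\frac{\varepsilon_{j+1}}{8d}\Bigr)^2.
\]
For a given $d$ there are finitely many pairs $(r,k)$, so it suffices to find $c$ in terms of these constants. We suppose that $s<cn^\omega$ with $c$ small and $n$ large, and derive a contradiction.

\paragraph{Restricting the parameters.}
We claim that there are $j\le Q$ and a subspace $\cC_0\subset\cC$ of codimension at most $\varepsilon_jn^2$ with the following property. Call a minor of some $Z_b$ \emph{thin} if its dimension on $\cC$ is at most $\varepsilon_{j+1}n^2/2$, and \emph{thick} otherwise.
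\begin{quote}
$(*)$ The size of every thin minor of $Z_b$ is within $\gamma^2n$, in both coordinates, of the size of a minor of $Z_b$ that vanishes on~$\cC_0$.
\end{quote}
Start with $j=0$ and $\cC_0=\cC$. If a thin minor violates $(*)$, intersect $\cC_0$ with its kernel and increase~$j$ by one. The bound on the codimension persists because $\varepsilon_j\le\varepsilon_{j+1}/2$. Cut $[0,n]^2$ into $L^4$ squares of side $\gamma^2n$. The minors used for one pencil have their sizes in different squares, since each of them vanishes on all later $\cC_0$. There are at most $2r$ distinct pencils, so the process stops after at most $Q$ steps. This proves the claim. From now on, null pairs and pieces refer to the parameter space~$\cC_0$.

\paragraph{A chain for $F$.}
Apply Lemma~\ref{lem:HN} to each $Z_b$, obtaining pairs $(S_{b,l},T_{b,l})$. For any choice of a level $l_b$ for each $b$, Equation~\eqref{eq:F} shows that
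\[
\Bigl(\ \bigcap_b\alpha_b^{-1}(S_{b,l_b}),\ \ \bigcap_b\beta_b^{-1}(T_{b,l_b})\Bigr)
\]
is a null pair of~$F$. Start with all levels at~$0$, raise them one at a time to~$1$, then one at a time to~$2$, and so on. We get a chain with $2rnL$ pieces, indexed by $(b,l)$. Let $(U_l,V_l)$ be the pair reached when all levels equal~$l$. Note that $V_0=U_L=\cV$.

Through $\alpha_b$ and $\beta_b$, the two spaces of the piece $(b,l)$ embed in $S_{b,l}/S_{b,l-1}$ and $T_{b,l-1}/T_{b,l}$. Write their images as $\tilde S/S_{b,l-1}$ and $\tilde T/T_{b,l}$, and their dimensions as $u_{b,l}$ and~$v_{b,l}$. Only the term $b$ of~\eqref{eq:F} contributes to this piece. So the piece is induced by the minor of $Z_b$ on $\tilde S\times\tilde T$, and the two have the same kernel in~$\cC_0$. We call the piece thin or thick according to this minor. Let $M$ be the number of thick pieces.

\paragraph{There are many thick pieces.}
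Consider
\[
\Sigma=\sum_{b,l}\bigl(\lambda_lu_{b,l}+(1-\lambda_l)v_{b,l}\bigr).
\]
We have $\sum_bu_{b,l}=\dim U_l/U_{l-1}$ and $\sum_bv_{b,l}=\dim V_{l-1}/V_l$. Summation by parts and Lemma~\ref{lem:null} (we take $c\le c_2$) give
\[
\Sigma=2D-\frac1L\sum_{l=0}^{L-1}(\dim U_l+\dim V_l)\ \ge\ D-\gamma n^2.
\]
We now bound each term of $\Sigma$ from above, omitting the index~$b$. For a thin piece, $(*)$ and the maximality of $(S_l,T_l)$ give
\[
\lambda_l\dim\tilde S+(1-\lambda_l)\dim\tilde T\le\lambda_l\dim S_l+(1-\lambda_l)\dim T_l+\gamma^2n,
\]
that is, $\lambda_lu_l+(1-\lambda_l)v_l\le\lambda_lp_l+\gamma^2n$. For a thick piece, $u_l\le p_l$, $v_l\le q_l$ and~\eqref{eq:HN} bound the term by $\lambda_lp_l+n/2$. The numbers $p_l+q_l$ add up to $2n$ for each $b$, hence to $4rn^2$ in all. Using~\eqref{eq:HN} again,
\begin{equation}\label{eq:many}
(2d-\gamma)n^2\le\Sigma\le\Bigl(\frac14+\gamma\Bigr)4rn^2+2rnL\cdot\gamma^2n+\frac{Mn}2=(r+6r\gamma)n^2+\frac{Mn}2.
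\end{equation}

\paragraph{There are few thick pieces.}
Extend scalars to~$\Ks$. A thick minor is a linear map on $\cC$ defined over~$\K$. By Galois conjugation it has the same rank on each of the $f$ matrix components of the parameter. Its rank on the first one is therefore at least $\varepsilon_{j+1}n^2/(2f)=\varepsilon_{j+1}N^2/(2d)$. Put $a=\lfloor\varepsilon_{j+1}N/(4d)\rfloor$. By Lemma~\ref{lem:compress}(b), the first component contains a subspace $\Pi=S'\otimes T'$, with $\dim S'=\dim T'=a$, on which the minors of all $M$ thick pieces are injective.

For large $n$ we have $a\ge\varepsilon_{j+1}n/(8d)$, so $\varepsilon_jn^2\le\gamma a^2$ and $\dim(\Pi\cap\cC_0)\ge(1-\gamma)a^2$. Let $F'$ be the restriction of $F$ to the parameters in $\Pi\cap\cC_0$. Proposition~\ref{prop:chain} gives
\[
\Psi(F')\ge\bigl(M(1-\gamma)a^2\bigr)^\tau.
\]
On the other hand, by~\eqref{eq:B}, the pencil $B$ with parameters in $\Pi$ is a restriction of two copies of $\mm{a,a,N}$. Since $F=B-E$, Inequality~\eqref{eq:upper} applies to~$F'$. For $c$ small we have $s\le\gamma a^\omega$, and so $\Psi(F')\le2(1+\gamma)(a^2N)^\tau$. As $1/\tau\le3/2$, we obtain
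\[
M\le\frac{\bigl(2(1+\gamma)\bigr)^{3/2}}{1-\gamma}\,kn.
\]
Inserted in~\eqref{eq:many}, this contradicts~\eqref{eq:gamma}.\qed

\section{The quaternion algebra}\label{sec:quat}
Let $\operatorname{char}\K\ne2$, let $\HK$ be the quaternion algebra with $\mathbf i^2=\mathbf j^2=\mathbf k^2=\mathbf{ijk}=-1$, and let $M=A+B\mathbf i+C\mathbf j+D\mathbf k$, where $A,B,C,D$ are matrices over~$\K$.

A \emph{block formula} computes products $P_i=X_iY_i\T$, where $X_i$ and $Y_i$ are $\K$-linear combinations of $A,B,C,D$, and returns $\K$-linear combinations of the $P_i$ and $P_i\T$. It must be valid for all matrix sizes. The algorithms with six and seven products of~\cite{DPS} have this form. We write $P^\pm=P\pm P\T$.

\subsection{Multiplication by the adjoint in four products}
With $[X,Y]=XY\T-YX\T$, we have $MM^H=H_1+H_2\mathbf i+H_3\mathbf j+H_4\mathbf k$, where
\begin{align*}
H_1&=AA\T+BB\T+CC\T+DD\T,& H_2&=-[A,B]-[C,D],\\
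H_3&=-[A,C]+[B,D],& H_4&=-[A,D]-[B,C].
\end{align*}

\begin{algorithm}[htbp]
\caption{4M product of a quaternion matrix by its adjoint}\label{alg}
\begin{algorithmic}
\Require $M=A+B\mathbf i+C\mathbf j+D\mathbf k$.
\Ensure $MM^H$.
\State $P_1\gets A(A-B)\T$,\quad $P_2\gets C(C-D)\T$
\State $P_3\gets(A+B+C-D)(A-B+C+D)\T$,\quad $P_4\gets(A+D)(B+C)\T$
\State $H_1\gets P_1^++P_2^+-\frac12P_3^++P_4^+$,\quad $H_2\gets P_1^-+P_2^-$
\State $H_3\gets P_2^--P_1^--P_4^-$,\quad $H_4\gets P_1^--P_2^--\frac12P_3^-$
\State\Return $H_1+H_2\mathbf i+H_3\mathbf j+H_4\mathbf k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg} is correct. No block formula computes $MM^H$ with three products. If $\K$ is formally real, the problem for $n\times n$ matrices requires four calls.
\end{theorem}
\begin{proof}
Let $x_i,y_i$ be the linear forms in commuting variables $a,b,c,d$ that correspond to $X_i,Y_i$. The matrix $P_i^+$ depends linearly on the quadratic form $x_iy_i$. The expression for $H_1$ thus follows from
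\begin{multline*}
a^2+b^2+c^2+d^2=2a(a-b)+2c(c-d)\\-(a+b+c-d)(a-b+c+d)+2(a+d)(b+c).
\end{multline*}
The other three follow from $P_1^-=-[A,B]$, $P_2^-=-[C,D]$ and
\begin{align*}
-\tfrac12P_3^-&=[A+C,B-D]=[A,B]-[C,D]+H_4,\\
P_4^-&=[A+D,B+C]=[A,B]-[C,D]-H_3.
\end{align*}
Now apply a formula with three products to a column of two quaternions $z,z'$. An off-diagonal entry of the result is $z\overline{z'}$, obtained with six bilinear multiplications. This is impossible, because $\HK\otimes\Ks$ is the algebra of $2\times2$ matrices, whose rank is seven~\cite{Win71}. The last assertion is in Corollary~\ref{cor:herm}.
\end{proof}

\subsection{Multiplication by the transpose in five or six products}
\begin{theorem}
The least number of products in a block formula for $MM\T$ is five if $-1$ is a sum of two squares in $\K$, and six otherwise. In particular it is five in odd characteristic and six over the reals.
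\end{theorem}
\begin{proof}
The real part of $MM\T$ is $AA\T-BB\T-CC\T-DD\T$. Its $\mathbf i$ part is $(AB\T)^++[C,D]$, and the two others follow by permuting $B,C,D$ cyclically. Let $W=\operatorname{span}(b,c,d)$ and $q=b^2+c^2+d^2$. For matrices with at least two rows, the sixteen products $AA\T,AB\T,\dots,DD\T$ are linearly independent. Separating symmetric and skew parts, we see that pairs of linear forms $(x_i,y_i)$ give a block formula if and only if
\begin{equation}\label{eq:crit}
\operatorname{span}(x_iy_i)\supset G:=\K(a^2-q)\oplus aW\quad\text{and}\quad\operatorname{span}(x_i\wedge y_i)\supset\Lambda^2W.
\end{equation}
Note also that $-1$ is a sum of two squares if and only if $q$ has a nontrivial zero.

\emph{Five products.} If $q$ has a nontrivial zero, it splits off a hyperbolic plane. As its determinant is~$1$, we have $-q=u^2+v^2-w^2$ for some basis $u,v,w$ of~$W$. Take the pairs
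\[
(a,u),\quad(a,w),\quad(u,v),\quad(a+u\pm v+w,\ a+u\pm v-w).
\]
The last two have products $a^2-q+2au\pm2(av+uv)$ and wedges $-2(a+u\pm v)\wedge w$. Together with the first three, they satisfy~\eqref{eq:crit}.

\emph{Six products.} Otherwise the characteristic is not~$3$. For $(x,y)$ equal to $(b,c)$, $(c,d)$ and $(d,b)$, take the two pairs
\[
\bigl(a\pm(x+2y),\ a\pm(x-2y)\bigr).
\]
Their products are $a^2+x^2-4y^2\pm2ax$ and their wedges are $-4x\wedge y\mp4a\wedge y$. We obtain $aW$ and $\Lambda^2W$, and the three forms $a^2+x^2-4y^2$ add up to $3(a^2-q)$.

\emph{Lower bounds.} A member of $G$ outside $aW$ becomes a nonzero multiple of $q$ when $a=0$, so it is not a product of linear forms. Hence $G$, of dimension four, is not spanned by products, and $\operatorname{span}(x_iy_i)$ has dimension at least five.

Suppose that five pairs suffice, and let a bar denote the substitution $a=0$. It annihilates $aW$, so the span of the $\bar x_i\bar y_i$ has dimension at most two, and it contains~$q$. The $\bar x_i\wedge\bar y_i$ span $\Lambda^2W$, so two of them, say for $i=1,2$, are independent. By unique factorization $\bar x_1\bar y_1$ and $\bar x_2\bar y_2$ are independent too. Thus $q$ is a combination of these two forms, and it vanishes at a nonzero solution of $\bar x_1=\bar x_2=0$.
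\end{proof}

\section{Perspective}
Our lower bounds count calls of a given order. They do not bound the leading constant of an algorithm that makes many smaller calls, such as the recursion of~\cite{DPS}. They are also not known to be tight for noncommutative algebras: Theorem~\ref{thm:alg} gives six calls for $2\times2$ block matrices and for the general quaternion product, against seven and eight in the best block formulas.

\begin{problem}
With $o(n^\omega)$ side multiplications allowed, do these two products require seven calls and, over the reals, eight calls?
\end{problem}

For the transpose of a quaternion matrix, we have proved minimality only among block formulas. Equation~\eqref{eq:hyp} shows that a reduction can beat every block formula.

\begin{problem}
Is there a reduction with five real calls and $O(n^2)$ other operations that multiplies a quaternion matrix by its transpose?
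\end{problem}

\end{document}
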